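# Splitting Steepest Descent for Gaussian MMD Converges Globally in Dimension One and Can Be Trapped in Every Higher Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting steepest descent grows a network by a local rule, and it stops when every neuron is splitting stable. We determine when such a network must be globally optimal, for the maximum mean discrepancy (MMD) with the Gaussian kernel. On the line it always is, for every target and every bandwidth. We prove a global inequality that bounds the MMD by the two rates of $\infty$-Wasserstein descent, that of moving neurons and that of splitting them, together with a tail term. For compactly supported targets, the original algorithm therefore reaches MMD $\operatorname{polylog}(m)/m$ with $m$ neurons from any initialization, provided that its parametric phases end at second-order stationary points. Every local minimum with $m$ equal weights obeys the same bound, which is optimal up to logarithms. The proof rests on a maximum principle derived from a skew-symmetric form. In every dimension $d\ge2$, we construct suboptimal splitting stable networks for the Gaussian kernel and for all smooth nondegenerate neurons.

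## 1 Introduction

Growing a network during training replaces a discrete search over architectures by a sequence of local steps. Liu, Wu and Wang [14] showed how to choose these steps. Once gradient descent stalls, their method replaces the neuron with the most negative *splitting index* by two copies of half the weight. They identified this as second-order steepest descent in the $\infty$-Wasserstein metric $W_\infty$. Their motivation was to avoid the non-convex search that Frank–Wolfe methods need for each new neuron. However, their theory concerns a single step. It does not say whether the process reaches the global optimum, or how many neurons it uses.

This work answers both questions for the data compression problem in the appendix of [14], with the Gaussian kernel. That experiment is one-dimensional, and its weights change only by halving. Since the weights are not trained, the convexity of the loss in the measure gives no direct help. Misplaced mass must travel through a non-convex landscape, whose forces decay like $e^{-\mathrm{distance}^2/2}$.

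We show that the answer depends on the dimension of the neuron parameter.

- **On the line, no suboptimal network is splitting stable.** More strongly, the available descent is at least a fixed power of the error, up to logarithms and a tail condition (Theorem 2.3 and Corollary 2.4).
- **The unmodified algorithm has a nearly $1/m$ rate.** So does every local minimum of a fixed network with equal weights (Theorem 2.5).
- **In higher dimensions, splitting can be trapped.** In the plane, six neurons suffice, and a large bandwidth does not help (Theorem 3.1).

**Related Works.** Wu et al. [20] pointed out that splitting stable points prevent a convergence guarantee for the method of [14]. They obtained one, under conditions on the data, by allowing negative weights. The local effect of duplicating a neuron is studied in [11, 8], and suboptimal minima of arbitrarily wide networks are constructed in [7]. Recent landscape results treat the MMD with optimized weights [15] and planar ReLU features with skip connections [22]. We keep the positive, untrained weights of [14].

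For Wasserstein flows of the MMD with smooth kernels, the convergence result of [1] requires a condition along the trajectory. The global optimality theorem of [5] uses homogeneity, which amounts to trainable weights. Stronger results concern kernels that are not smooth on the diagonal. These include global convergence for the Coulomb kernel and local convergence for Riesz kernels [6], convexity for the distance kernel on the line [9], and a theory for energy kernels [16].

For finitely many points, herding guarantees MMD $O(m^{-1/2})$ using a global search in each step [2]. Rates close to $1/m$ are known for global minimizers [21] and for kernel thinning [10]. Chen et al. [4] ask why *local* minima of the MMD perform well. They prove super-convergence for stationary points whose MMD tends to zero, and they analyze a noisy algorithm for finding such points. To our knowledge, no near-optimal bound was known for all local minima of the Gaussian MMD with fixed weights.

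Our proof uses several older ideas. Certificates built from total positivity are classical [13], and they are used for Gaussian super-resolution in [17]. Tribe and Zaboronski [18], studying real Ginibre matrices, express the Pfaffian of $(y-z)e^{-(y-z)^2}$ as a matrix integral. The sign assertion in our Lemma A.2 can also be read from their formula. We give a different proof, which supplies the lower bound that we need. Our choice of interpolation nodes follows the maximal volume principle [12].

**Background: Splitting and the MMD.** Let $\sigma(\theta)$ be a neuron, viewed as an element of a Hilbert space. A network is a probability measure $\rho=\sum_{i=1}^m w_i\delta_{\theta_i}$ with $w_i>0$. Given a target probability measure $\rho_*$, define

$$
E=\Big\|\int\sigma\,d(\rho-\rho_*)\Big\|,\qquad \mathcal L[\rho]=\tfrac12E^2,\qquad V(\theta)=\Big\langle\sigma(\theta),\int\sigma\,d(\rho-\rho_*)\Big\rangle .
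$$

The same definitions apply to any probability measure $\rho$. Here $\mathcal L$ is the square loss against the teacher $\rho_*$, and $E$ is the MMD for the kernel $\langle\sigma(\theta),\sigma(\theta')\rangle$.

Neuron $i$ has gradient $w_i\nabla V(\theta_i)$ and splitting matrix $w_i\nabla^2V(\theta_i)$. The smallest eigenvalue of this matrix is its splitting index. Write $t_\pm=\max(\pm t,0)$. On the line, [14, Theorem 2.5] shows that the best move of $W_\infty$-length $\eta$ gains $\eta\int|V'|\,d\rho$ to leading order. At a parametric local minimum, it gains $\frac{\eta^2}{2}\int(V'')_-\,d\rho$.

## 2 Splitting on the Line

We first prove a maximum principle that settles the case of finite networks (Section 2.1). We then make it quantitative (Section 2.2) and apply it to the algorithm (Section 2.3). All proofs are in Appendix A.

Throughout this section, $\sigma(y)=k_y$, where $k_y(t)=e^{-(t-y)^2/2}$, and the norm is that of the Gaussian reproducing kernel Hilbert space $\mathcal H$. Other bandwidths follow by rescaling. Thus

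$$
V=\int k_y\,d(\rho-\rho_*)(y),\qquad E=\|V\|\le\sqrt2,\qquad \int_{\mathbb R}V=0,
$$

and $V=0$ only if $\rho=\rho_*$. The letters $c,C$ denote positive absolute constants, which may change between lines.

**Definition 2.1 (Splitting Stability).** A measure $\rho$ is *stationary* if $V'=0$ on its support. It is *splitting stable* if, in addition, $V''\ge0$ on its support.

This is weaker than the strict inequality used in [14], so our positive results also cover degenerate points.

### 2.1 A Maximum Principle

For a finite set $X\subset\mathbb R$, let $\mathcal T_X=\operatorname{span}\{k_x,\dot k_x:x\in X\}$, where $\dot k_x=\partial_xk_x$. We use this space to flatten a neuron at the points of $X$. One might expect such a correction to oscillate, but it never does.

**Theorem 2.2.** *Let $X\subset\mathbb R$ be finite.*

*a) For each $y\in\mathbb R$ there is a unique $u_y\in k_y+\mathcal T_X$ with $u_y'=u_y''=0$ on $X$. It is nondecreasing on $(-\infty,y]$ and nonincreasing on $[y,\infty)$. In particular, $u_y\ge0$. If $y\in X$, then $u_y=0$.*

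*b) There are $a_x,b_x\in\mathcal T_X$, with $a_x\ge0$ on $\mathbb R$, such that for all $\rho$ and $\rho_*$,*

$$
V=\int u_y\,d(\rho-\rho_*)(y)+\sum_{x\in X}\big(V'(x)\,b_x-V''(x)\,a_x\big). \tag{1}
$$

Suppose that a finite network is splitting stable, and let $X$ be its support. Then (1) becomes

$$
V=-\int u_y\,d\rho_*(y)-\sum_{x\in X}V''(x)\,a_x\le0 .
$$

Since $\int V=0$, we get $\rho=\rho_*$. The local conditions at the neurons have determined the sign of $V$ on the entire line.

### 2.2 A Global Descent Inequality

Our main theorem needs neither stationarity nor finite width. It says that an inaccurate model can be improved substantially by moving or splitting its neurons, unless much of its mass lies far away.

**Theorem 2.3.** *Let $\rho\ne\rho_*$ be any probability measures on $\mathbb R$. Let $T\ge1$ and $\ell=T^2+\log(2/E)$. At least one of the following holds:*

$$
\text{(i)}\ \int_{[-T,T]}|V'|\,d\rho\ge\frac{cE^3}{\ell^{13}},\qquad
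\text{(ii)}\ \int_{[-T,T]}(V'')_-\,d\rho\ge\frac{cE^2}{\ell^{9}},\qquad
\text{(iii)}\ \rho(|\theta|>T)\ge\frac{cE}{\ell^{2}} .
$$

There is no assumption of a density, of separation, or of closeness to the target. The dependence on $T$ is polynomial, although the kernel decays much faster.

**Corollary 2.4.** *Assume that $\rho$ has a finite fourth moment, or that $\rho_*$ has compact support. Then $\rho=\rho_*$ in each of the following cases.*

*a) $\rho$ is splitting stable.*

*b) $\rho$ is a local minimizer of $\mathcal L$ in $W_\infty$.*

*c) $\rho$ is the weak limit, as $t\to\infty$, of the Wasserstein gradient flow of $\mathcal L$ started from a measure without atoms.*

Part c) is an analogue of the theorem of [5] without trainable weights. As in that theorem, the existence of the limit is assumed.

### 2.3 Convergence of Splitting Steepest Descent

We now consider Algorithm 1 of [14] with threshold $\lambda_*=0$. A network is *second-order stationary* if the loss, as a function of $(\theta_1,\dots,\theta_m)$, has zero gradient and a positive semidefinite Hessian. Every local minimum has this property.

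> **Algorithm 1 (splitting steepest descent [14] on the line).** Take any initial network and any integer $m_*\ge1$. In round $t=1,2,\dots$:
>
> 1. Keeping the weights fixed, move the neurons to a second-order stationary point. Call its MMD $E_t$.
> 2. Among the neurons with negative index $w_iV''(\theta_i)$, select the $m_*$ most negative, or all of them if there are fewer.
> 3. Replace each selected $(w_i,\theta_i)$ by $(w_i/2,\theta_i+\eta)$ and $(w_i/2,\theta_i-\eta)$, where $\eta$ is a step size.

**Theorem 2.5.** *Let $\rho_*$ be supported in $[-R,R]$, where $R\ge1$.*

*a) Take any second-order stationary network with $E>0$, and put $\ell=R^2+\log(2/E)$. A neuron $i$ with the smallest splitting index satisfies*

$$
w_iV''(\theta_i)\le-\frac{cE^2}{\ell^{10}},\qquad w_i\ge\frac{cE}{\ell^{10}} .
$$

*b) For every initialization and all step sizes, Algorithm 1 satisfies*

$$
\min_{j\le t}E_j\le\frac{C(R^2+\log 2t)^{10}}{t},
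$$

*and it adds at most $m_*t$ neurons in these rounds.*

*c) Every second-order stationary network with $m$ equal weights satisfies $E\le C(R^2+\log 2m)^{10}/m$.*

**Remark.** If the steps are small enough and Step 1 does not increase the loss, then $E_t$ is nonincreasing, and b) bounds $E_t$ itself. The rate in c) is optimal up to logarithms: for one fixed target with two atoms, every network with an odd number $m$ of equal weights has $E\ge c/m$.

As in [14], Step 1 is idealized. We show that an admissible output always exists, and the theorem holds whichever one is returned. We do not bound the number of gradient steps needed to find it.

## 3 Splitting in Higher Dimensions

The restriction to the line is necessary.

**Theorem 3.1.** *Let $d\ge2$. Let $\sigma$ be a $C^6$ map from a neighborhood of $\theta_0\in\mathbb R^d$ to a Hilbert space. Assume that the derivatives $\partial^\alpha\sigma(\theta_0)$, $1\le|\alpha|\le5$, are linearly independent. Take $m=6\cdot2^{d-2}$ and any positive weights $w_1,\dots,w_m$ with sum one.*

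*Every neighborhood of $\theta_0$ contains points $\theta_1,\dots,\theta_m$ and the support of a finite teacher $\rho_*$ such that $\rho=\sum_iw_i\delta_{\theta_i}$ satisfies*

$$
\mathcal L[\rho]>0,\qquad\nabla V(\theta_i)=0,\qquad\nabla^2V(\theta_i)\succ0\quad\text{for all }i .
$$

*Moreover, $\rho$ is a strict local minimizer of $\mathcal L$ in $W_\infty$.*

Thus no small splitting improves $\rho$, however many off-springs are allowed, although a finite network has zero loss.

The hypothesis holds for the Gaussian kernel on $\mathbb R^d$, whose derivatives are distinct Hermite polynomials times a Gaussian. It also holds for smooth ridge neurons $\phi(\theta^\top x+b)$ at $\theta_0=0$, if $x$ has a compactly supported density and $\phi^{(j)}(b)\ne0$ for $1\le j\le5$. For the Gaussian kernel, shrinking the neighborhood is equivalent to enlarging the bandwidth. The trap is therefore not caused by distant clusters.

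## 4 Conclusion

For the Gaussian MMD, splitting stability of a network implies global optimality for all targets exactly when $d=1$. In that case, local splitting attains a nearly $1/m$ rate without the global search of Frank–Wolfe. We have not optimized the logarithmic powers. It remains open to bound the running time of the parametric phase, to prove that the gradient flow converges, and to find natural classes of targets for which splitting succeeds when $d\ge2$.

## A Proofs

We use the following standard facts about $\mathcal H$ [19]. With $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$,

$$
\|f\|^2=(2\pi)^{-3/2}\int|\hat f(\xi)|^2e^{\xi^2/2}d\xi,\qquad f^{(j)}(y)=\langle f,\partial_y^jk_y\rangle,\qquad\|\partial_y^jk_y\|^2=(2j-1)!!\le2^jj!. \tag{2}
$$

The functions $\partial_y^jk_y$ are linearly independent. We call their finite linear combinations *Gaussian sums*. A prime differentiates the argument of a function, and a dot differentiates its subscript.

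### A.1 Proofs of the Maximum Principle

On Gaussian sums, define $\omega(f,g)=-\langle f',g\rangle$. By (2), this form is skew-symmetric, and

$$
\omega(f,k_z)=-f'(z),\qquad\omega(f,\dot k_z)=-f''(z).
$$

Define also $(Bf)(t)=f'(t)+tf(t)$. Then $Bk_y=yk_y$ and $B\dot k_y=y\dot k_y+k_y$, so $B\mathcal T_X\subset\mathcal T_X$. We have

$$
\omega(f,g)=\langle f,Bg\rangle-\langle Bf,g\rangle, \tag{3}
$$

$$
\omega(f,Bg)-\omega(Bf,g)=\langle f,g\rangle-\langle f',g'\rangle. \tag{4}
$$

Indeed, for $f=k_y$ and $g=k_z$, both sides of (3) equal $(z-y)k_y(z)$, and both sides of (4) equal $(z-y)^2k_y(z)$. The general case follows by differentiating in $y$ and $z$.

The orthogonal complement $\mathcal T_X^\perp$ consists of the functions with $f=f'=0$ on $X$. Let $q_y$ be the orthogonal projection of $k_y$ onto it, and put $Q_X(y,z)=\langle q_y,q_z\rangle=q_y(z)$. Note that $q_y\ne0$ for $y\notin X$.

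**Lemma A.1.** *We have $Q_X\ge0$. If $y_1<y_2$ and $z_1<z_2$, then $\det[Q_X(y_i,z_j)]_{i,j=1}^2\ge0$.*

*Proof.* The Gaussian kernel is strictly totally positive: $\det[k_{s_i}(t_j)]>0$ for all strictly increasing sequences $(s_i)$ and $(t_j)$ of equal length [13].

By continuity, we may assume that the points $y_i,z_j$ lie outside $X$. Replace $\mathcal T_X$ by the span of the $k_x$ with $x\in X_\eta=X\cup(X+\eta)$. By the Schur complement formula, a minor of the projected kernel is a ratio of two Gaussian determinants. The denominator is the Gram determinant of $X_\eta$. The numerator has rows $(X_\eta,(y_i))$ and columns $(X_\eta,(z_j))$.

For small $\eta$, sorting these lists moves each $y_i$ and $z_j$ past an even number of points of $X_\eta$. The ratio is therefore positive. As $\eta\to0$, the projections converge, because $(k_{x+\eta}-k_x)/\eta\to\dot k_x$. ∎

Call $X$ *regular* if $\omega$ is nondegenerate on $\mathcal T_X$. In that case there is a unique $u_y=u_y^X\in k_y+\mathcal T_X$ that is $\omega$-orthogonal to $\mathcal T_X$. This condition means $u_y'=u_y''=0$ on $X$. Define

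$$
K_X(y,z)=\omega(u_y,u_z)=-u_y'(z),\qquad r_X(y)=\omega(u_y,\dot u_y)=\partial_zK_X(y,z)\big|_{z=y}.
$$

Skew-symmetry gives $K_X(y,z)=-K_X(z,y)$ and

$$
u_y'(y)=0,\qquad u_y''(y)=-r_X(y),\qquad\dot u_y'(y)=r_X(y),\qquad\dot u_y''(y)=0. \tag{5}
$$

Let $Z(X)$ be the square root of the determinant of $\omega$ in the basis $(k_x,\dot k_x)_{x\in X}$, with $Z(\emptyset)=1$.

**Lemma A.2.** *Every finite set $X$ is regular, and*

$$
K_X(y,z)\ge(z-y)Q_X(y,z)\ge0\qquad\text{for }y\le z. \tag{6}
$$

*Consequently $r_X(y)\ge\|q_y\|^2$. Also, $Z(X\cup\{y\})=Z(X)\,r_X(y)$ for $y\notin X$.*

*Proof.* The bound on $r_X$ follows from (6) by dividing by $z-y$ and letting $z\downarrow y$. We prove the rest by induction on $|X|$. For the empty set, the first inequality in (6) is an equality.

*Step 1: regularity.* For $x\in X$, write $X_x=X\setminus\{x\}$. The space $\mathcal T_X$ is the $\omega$-orthogonal direct sum of $\mathcal T_{X_x}$ and $\operatorname{span}\{u_x^{X_x},\dot u_x^{X_x}\}$. On the second summand, $\omega$ has determinant $r_{X_x}(x)^2$, and $r_{X_x}(x)>0$ by induction. The change of basis is unitriangular. Hence $X$ is regular and $Z(X)=Z(X_x)r_{X_x}(x)$.

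Define

$$
a_x=\frac{u_x^{X_x}}{r_{X_x}(x)},\qquad b_x=\frac{\dot u_x^{X_x}}{r_{X_x}(x)}. \tag{7}
$$

By (5), their first and second derivatives vanish on $X$, except that $a_x''(x)=-1$ and $b_x'(x)=1$. Regularity then gives

$$
f=\sum_{x\in X}\big(f'(x)b_x-f''(x)a_x\big)\qquad\text{for }f\in\mathcal T_X. \tag{8}
$$

*Step 2: the sign of $\omega(a_x,a_v)$.* Let $x<v$ be points of $X$. The derivative values of $a_x$ show that $\omega(a_x,g)$ is the coefficient of $\dot k_x$ in $g$, for every $g\in\mathcal T_X$.

Put $Y=X\setminus\{x,v\}$. There are numbers $\alpha,\beta$ with

$$
u_v^{X_v}=u_v^Y-\alpha u_x^Y-\beta\dot u_x^Y .
$$

The derivative of the left side vanishes at $x$. By (5) and induction, $\beta=K_Y(x,v)/r_Y(x)\ge0$. Therefore

$$
c_{xv}:=-\omega(a_x,a_v)=\beta/r_{X_v}(v)\ge0 .
$$

*Step 3: comparing the two projections.* Set $h_x(y)=q_y''(x)$. Since $q_y'=0$ on $X$, formula (8) gives

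$$
q_y=u_y-\sum_{x\in X}h_x(y)a_x .
$$

Since $Bq_z\in zq_z+\mathcal T_X$, formula (3) gives $\omega(q_y,q_z)=(z-y)Q_X(y,z)$. Expand the left side, using that $u_y$ and $u_z$ are $\omega$-orthogonal to every $a_x$. This yields

$$
K_X(y,z)=(z-y)Q_X(y,z)+\sum_{x<v}c_{xv}\big(h_x(y)h_v(z)-h_v(y)h_x(z)\big).
$$

Finally, $h_x(y)=\lim_{t\to0}2Q_X(y,x+t)/t^2$. By Lemma A.1, every bracket is nonnegative when $y\le z$. This proves (6). ∎

**Proof of Theorem 2.2.** Regularity gives existence and uniqueness. For $y\in X$, uniqueness gives $u_y=0$. By (6) and skew-symmetry, $u_y'\ge0$ to the left of $y$ and $u_y'\le0$ to its right. Since $u_y$ vanishes at infinity, it is nonnegative. By (7), so is $a_x$.

Applying (8) to $k_y-u_y$ gives

$$
k_y-u_y=\sum_{x\in X}\big(k_y'(x)b_x-k_y''(x)a_x\big). \tag{9}
$$

Integrating (9) against $\rho-\rho_*$ proves (1). ∎

### A.2 Proofs of the Descent Inequality

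Write $M_X(y)=\int_{\mathbb R}u_y$. We first show that this integral controls the Hilbert norm.

**Lemma A.3.** *For all $X$ and $y$, we have $\|u_y'\|=\|u_y\|\le M_X(y)$. Consequently,*

$$
E\le2\int M_X\,d\rho+\sum_{x\in X}\Big(2V''(x)_-\int a_x+|V'(x)|\Big(\|b_x\|+\Big|\int b_x\Big|\Big)\Big). \tag{10}
$$

*Proof.* Since $Bu_y\in yu_y+\mathcal T_X$, we have $\omega(u_y,Bu_y)=0$. Formula (4) gives $\|u_y'\|=\|u_y\|$. Positivity gives $|\hat u_y|\le M_X(y)$. Thus, by (2),

$$
\|u_y\|^2=2\|u_y\|^2-\|u_y'\|^2\le\frac{M_X(y)^2}{(2\pi)^{3/2}}\int_{-\sqrt2}^{\sqrt2}(2-\xi^2)\,e\,d\xi\le M_X(y)^2 .
$$

By (7), we also have $\|a_x\|\le\int a_x$. Now write (1) as $V=W-N$, where

$$
W=\int u_y\,d\rho+\sum_x\big(V''(x)_-a_x+V'(x)b_x\big),\qquad N=\int u_y\,d\rho_*+\sum_xV''(x)_+a_x .
$$

The triangle inequality gives $\|N\|\le\int N$. Since $\int V=0$, we have $\int N=\int W$. Hence $E\le\|W\|+\int W$, which implies (10). ∎

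A Gaussian sum has the form $\sum_jp_j(t)k_{x_j}(t)$ with polynomials $p_j$. We call the $x_j$ its *centers* and $\sum_j(1+\deg p_j)$ its *size*.

**Lemma A.4.** *Let $T\ge1$.*

*a) A Gaussian sum $f$ of size at most $D\ge1$, with centers in $[-T,T]$, satisfies*

$$
\|f'\|_\infty\le4D\|f\|_\infty,\qquad\|f\|_\infty\le4D\|f\|_1,\qquad\int_{|t|>T+4D}|f|\le\frac{\|f\|_\infty}{16D}.
$$

*In particular, $\|f\|_1\le C(T+D)\|f\|_\infty$.*

*b) If $f\in\mathcal H$ has $j\ge200T^2$ zeros in $[-T,T]$, counted with multiplicity, then $|f|\le e^{-j}\|f\|$ on $[-T,T]$.*

*Proof.* a) Borwein and Erdélyi [3] proved that

$$
|P'(0)|\le(2D-1)\max_{[-1,1]}|P|
$$

for $P(s)=c_0+\sum_{j=1}^Dc_je^{\lambda_js}$ with real coefficients and exponents. By taking limits, this extends to real exponential polynomials of total multiplicity at most $D$. Applying it to $P(s)=e^{s^2/2}f(t+s)$ gives the first bound. That bound places a triangle of height $\|f\|_\infty$ and base $1/(2D)$ under the graph of $|f|$, which gives the second.

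For the third, take $P(s)=e^{s^2/2}f(T+s)$, whose exponents $x_j-T$ are nonpositive. Fix $s>0$. The sequence $P(is/D)$ satisfies a linear recurrence of order $D$ whose characteristic roots lie in $[0,1]$. Therefore $|P(s)|\le2^D\max_{0\le i<D}|P(is/D)|$, and so

$$
|f(T+s)|\le2^De^{-s^2/(2D)}\|f\|_\infty .
$$

The same holds to the left of $-T$. Integrating over $s>4D$, the two tails contribute at most $2^{D-1}e^{-8D}\|f\|_\infty\le\|f\|_\infty/(16D)$.

b) The remainder formula for polynomial interpolation and (2) give

$$
|f|\le\frac{(2T)^j}{j!}\sqrt{2^jj!}\,\|f\|\le\Big(\frac{8eT^2}{j}\Big)^{j/2}\|f\|\le e^{-j}\|f\|
$$

on $[-T,T]$. ∎

The next bounds do not depend on the separation between the points of $X$.

**Lemma A.5.** *Let $X\subset[-T,T]$ have $n$ points, where $T\ge1$, and put $p=n+T$. For all $y\in\mathbb R$,*

$$
r_X(y)\le M_X(y)\le Cp^2,\qquad\|\dot u_y\|+|M_X'(y)|\le Cp^3 .
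$$

*For $|y|\le T$, we also have $M_X(y)\le Cp^4\|q_y\|\le Cp^4\sqrt{r_X(y)}$.*

*Proof.* The case $n=0$ is immediate, so let $D=3n\ge3$. By (9), the function

$$
g(y)=\int(k_y-u_y)=\sqrt{2\pi}-M_X(y)
$$

is a Gaussian sum in $y$, of size at most $D$ and with centers in $X$. Each coefficient $k_y'(x)$ and $k_y''(x)$ has zero integral in $y$, so $\int g=0$. Also $g\le\sqrt{2\pi}$, because $u_y\ge0$. Lemma A.4 gives

$$
\|g\|_1=2\int g_+\le4\sqrt{2\pi}(T+4D)+\frac{\|g\|_\infty}{8D}\le Cp+\tfrac12\|g\|_1 .
$$

Hence $\|g\|_1\le Cp$ and $\|g\|_\infty\le Cp^2$, so $M_X\le Cp^2$. Moreover, by Lemma A.3,

$$
r_X(y)=-\langle u_y',\dot k_y\rangle\le\|u_y'\|\le M_X(y).
$$

For a unit vector $\varphi\in\mathcal H$, the function $y\mapsto\langle k_y-u_y,\varphi\rangle$ is also a Gaussian sum of size at most $D$, and it is bounded by $Cp^2$. Applying the derivative bound of Lemma A.4 to this function and to $g$ proves the estimate for $\dot u_y$ and $M_X'$.

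Finally, $u_z'$ has a double zero at each point of $X$, so it belongs to $\mathcal T_X^\perp$. By the skew-symmetry of $K_X$,

$$
|u_y'(z)|=|u_z'(y)|=|\langle u_z',q_y\rangle|\le Cp^2\|q_y\|\qquad\text{for all }z.
$$

If $|y|\le T$, then $u_y$ and $u_y'$ are Gaussian sums of size at most $3n+2$ with centers in $[-T,T]$. Therefore

$$
M_X(y)\le Cp\|u_y\|_\infty\le Cp\|u_y'\|_1\le Cp^2\|u_y'\|_\infty\le Cp^4\|q_y\|.
$$

Lemma A.2 gives $\|q_y\|\le\sqrt{r_X(y)}$. ∎

**Proof of Theorem 2.3.** *Step 1: choosing the nodes.* Let $A\ge1$ and $s>0$ be parameters, to be fixed below. On $[-T,T]$, define

$$
\delta(x)=e^{-A\ell}+\frac{|V'(x)|}{s}+\Big(\frac{V''(x)_-}{s}\Big)^2 .
$$

For finite $X\subset[-T,T]$, put $F(X)=Z(X)/\prod_{x\in X}\delta(x)$. By Lemma A.2, adding a point $y$ multiplies $F$ by $r_X(y)/\delta(y)$.

Suppose that $n=|X|\ge100T^2$ and $|y|\le T$. The function $q_y$ has $2n$ zeros in $[-T,T]$, and $q_y(y)=\|q_y\|^2$. Lemma A.4b gives $\|q_y\|\le e^{-2n}$. By Lemma A.5,

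$$
r_X(y)\le C(n+T)^4e^{-2n}<\tfrac12e^{-A\ell}\qquad\text{once }n\ge CA\ell. \tag{11}
$$

For smaller $n$, we have $r_X\le C(n+T)^2$. It follows that $F$ is bounded. Choose $X$ with $F(X)\ge\frac12\sup F$. Comparing $X$ with the sets obtained by adding or removing one point gives

$$
r_X(y)\le2\delta(y)\quad(|y|\le T),\qquad r_{X_x}(x)\ge\tfrac12\delta(x)\quad(x\in X).
$$

The first bound also holds on $X$, where $r_X=0$. The second bound and (11) imply $|X|+T\le\Lambda$, where $\Lambda=CA\ell$ does not depend on $s$.

*Step 2: bounding the error.* Lemma A.5 and (7) now give $M_X\le C\Lambda^2$ everywhere, and

$$
M_X\le C\Lambda^4\sqrt\delta\ \text{ on }[-T,T],\qquad\int a_x\le\frac{C\Lambda^4}{\sqrt{\delta(x)}},\qquad\|b_x\|+\Big|\int b_x\Big|\le\frac{C\Lambda^3}{\delta(x)} .
$$

By the definition of $\delta$, we have $(V'')_-/\sqrt\delta\le s$ and $|V'|/\delta\le s$. Let $G$ and $S$ be the integrals in (i) and (ii). Formula (10) and Jensen's inequality give

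$$
E\le C\Lambda^4\Big(e^{-A\ell/2}+\sqrt{G/s}+S/s\Big)+C\Lambda^2\rho(|\theta|>T)+C\Lambda^5s .
$$

Since $\ell\ge1$ and $E\ge2e^{-\ell}$, a large absolute constant $A$ makes $C\Lambda^4e^{-A\ell/2}\le E/4$. Take $s=E/(4C\Lambda^5)$. One of the three remaining terms is then at least $E/6$. These three possibilities give (i), (ii) and (iii). ∎

**Proof of Corollary 2.4.** Put $\gamma(t)=te^{-t^2/2}$, so that

$$
V'(x)=-\int\gamma(x-y)\,d(\rho-\rho_*)(y).
$$

The function $\gamma$ is odd, increasing on $[0,1]$ and decreasing on $[1,\infty)$.

a) Suppose that $\rho\ne\rho_*$ is splitting stable. Then alternative (iii) holds for every $T$, so $\liminf_{T\to\infty}T^4\rho(|\theta|>T)>0$. This is impossible if $\rho$ has a finite fourth moment.

It remains to show that a stationary $\rho$ has compact support when $\rho_*$ is supported in $[-R,R]$. Suppose that its support is unbounded above. Choose $a$ with $\mu=\rho([R+1,a])>0$. For large $t$ and every $x>t$,

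$$
\int_{y\le t}\gamma(x-y)\,d\rho(y)\ge\mu\gamma(x-R-1)>\gamma(x-R)\ge\int\gamma(x-y)\,d\rho_*(y).
$$

In $\int_{x>t}V'\,d\rho$, the interactions within $(t,\infty)$ cancel because $\gamma$ is odd. This integral is therefore negative, which contradicts stationarity. The other side is symmetric.

b) Moving each $\theta$ to $\theta-\eta V'(\theta)$ changes the loss by $-\eta\int(V')^2d\rho+O(\eta^2)$. Splitting each $\theta$ with $V''(\theta)<0$ equally into $\theta\pm\eta$ changes it by $-\frac{\eta^2}2\int(V'')_-\,d\rho+O(\eta^4)$. A local minimizer is therefore splitting stable, and a) applies.

c) Along the flow, particles have velocity $-V_t'$, and $\frac{d}{dt}\mathcal L[\rho_t]=-\int(V_t')^2d\rho_t$. Weak convergence implies that $V_t\to V$ in $\mathcal H$, hence uniformly with each derivative. Thus $\rho$ is stationary.

If $\rho\ne\rho_*$, then $V'$ is analytic and not identically zero, so $\rho$ has discrete support. By a), it has an atom $x$ with $V''(x)<0$. Choose a small interval $I$ around $x$ and a large time $t_0$. For $t\ge t_0$, the velocity points outward at both ends of $I$, and $V_t''\le V''(x)/2$ on $I$.

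No trajectory enters $I$ after $t_0$, and two trajectories inside $I$ separate exponentially. At most one trajectory can therefore stay in $I$ forever. The flow maps are injective, so $\rho_{t_0}$ has no atoms. Hence $\rho_t(I)\to0$, which contradicts $\rho(\{x\})>0$. ∎

### A.3 Proofs of the Convergence Rate

**Proof of Theorem 2.5.** a) Let $\tau=\max_iw_iV''(\theta_i)_-$. Put $s=A\sqrt\ell$ and $T=R+2s$, where $A\ge2$ is an absolute constant to be fixed. Then $\ell_T:=T^2+\log(2/E)\le9A^2\ell$.

*Step 1: a position with $V''<0$ carries only one neuron.* The Hessian of the loss has quadratic form

$$
\sum_iw_iV''(\theta_i)v_i^2+\Big\|\sum_iw_iv_i\dot k_{\theta_i}\Big\|^2 .
$$

If neurons $i\ne j$ share such a position, then $v_i=1/w_i$ and $v_j=-1/w_j$, with all other entries zero, make this form negative.

*Step 2: the tails.* We claim that

$$
\rho(|\theta|>T)\le4\sqrt\tau+Ce^{-s^2/4}. \tag{12}
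$$

Let $x$ be the rightmost neuron position, and suppose that $x>T$. The equation $V'(x)=0$ gives

$$
\sum_jw_j\gamma(x-\theta_j)\le\gamma(x-R),
$$

and all terms on the left are nonnegative. Put $z=x-R-s\ge2$. If $R+s\le\theta_j<x-\frac12$, then $\gamma(x-\theta_j)\ge\gamma(z)$. These neurons therefore have total weight at most $\gamma(z+s)/\gamma(z)\le e^{-s^2/2}$.

Let $I=[x-\frac12,x]$ and $\mu=\rho(I)$. We have $k_0''\le-\frac12$ on $[-\frac12,\frac12]$, and $|k_0''|\le1$ everywhere. The target and the neurons below $R+s$ are at distance at least $s-\frac12$ from $I$. Hence

$$
V''\le-\mu/2+C_1e^{-s^2/4}\qquad\text{on }I,
$$

for an absolute constant $C_1$.

If $\mu\ge4C_1e^{-s^2/4}$, then $V''\le-\mu/4$ on $I$, so $V'$ has only one zero there. By Step 1, $I$ contains a single neuron, of weight $\mu$, and thus $\tau\ge\mu^2/4$. In either case, $\mu\le2\sqrt\tau+Ce^{-s^2/4}$. Treating the left tail in the same way proves (12).

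*Step 3: applying Theorem 2.3.* We may assume that its constant $c$ is at most $1/4$. Alternative (i) fails by stationarity.

Suppose that (iii) holds. Since $E\ge2e^{-\ell}$, we can fix $A$ so that the last term in (12) is at most half of $cE/\ell_T^2$. Then $\tau\ge cE^2/\ell^4$.

Suppose instead that (iii) fails. Then (ii) holds and $\rho(|\theta|>T)\le E/4$. Let $j$ be the number of distinct neuron positions in $[-T,T]$. They are zeros of $V'$, and $\|V'\|\le2$. If $j\ge200T^2$, Lemma A.4b gives $|V'|\le2e^{-j}$ on $[-T,T]$. Using $|V|\le E$, we obtain

$$
E^2=\int\big(V-V(0)\big)\,d(\rho-\rho_*)\le4Te^{-j}+E^2/2 .
$$

Thus $j\le\max\{200T^2,\log(8T/E^2)\}\le C\ell$. By Step 1, the integral in (ii) is at most $j\tau$. Hence $\tau\ge cE^2/\ell^{10}$.

This proves the bound on the index in both cases. The bound on the weight follows from $|V''|\le\sqrt3E$.

b) Let $\varepsilon=\min_{j\le t}E_j$. We may assume that $\varepsilon\ge1/t$. By a), each of the first $t$ rounds splits a neuron of weight at least

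$$
w_0=\frac{c\,\varepsilon}{(R^2+\log2t)^{10}} .
$$

An initial neuron of weight $w$ has at most $2^g$ descendants in generation $g$, each of weight $w2^{-g}$. Its family tree therefore has at most $2w/w_0$ nodes of weight at least $w_0$. Each node is split at most once. Summing over the initial neurons gives $t\le2/w_0$, as claimed.

c) We may assume that $E\ge1/m$. Apply the weight bound in a) with $w_i=1/m$. ∎

**Proof of the claims in the Remark.** We first show that the loss attains its minimum for any fixed weights. Along a minimizing sequence, we may assume that each neuron either converges or escapes to infinity. Let $J$ index the escaping neurons, and let $\rho^\circ$ be the limit of the others. Since the kernel is nonnegative, the infimum is at least $\mathcal L[\rho^\circ]+\frac12\sum_{i\in J}w_i^2$.

Inserting weight $w$ at $\theta$ changes the loss by $wV(\theta)+w^2/2$. While the total weight is below one, $\int V<0$, so we can choose $\theta$ with $V(\theta)<0$. If $J\ne\emptyset$, inserting its neurons one at a time gives a loss below the infimum, a contradiction.

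For the lower bound, let $\rho_*=\frac12(\delta_{-\sqrt2}+\delta_{\sqrt2})$ and $\varphi(t)=1-\frac12t^2e^{1-t^2/2}$. This function vanishes at $\pm\sqrt2$, and it is at least $c\min\{1,(|t|-\sqrt2)^2\}$. Since $1-\varphi\in\mathcal H$, we have $\int\varphi\,d\rho\le CE$.

Choose $\psi\in\mathcal H$ with $\psi(\sqrt2)=1$, $\psi(-\sqrt2)=0$ and $\psi'(\pm\sqrt2)=0$. Then $|\psi-\mathbf 1_{t>0}|\le C\varphi$, so $|\rho(\theta>0)-\frac12|\le CE$. For an odd number $m$ of equal weights, the left side is at least $1/(2m)$. ∎

### A.4 Proofs for Higher Dimensions

Call a finite set $Y\subset\mathbb R^d$ *full* if no nonzero nonnegative polynomial of degree at most five vanishes on it. A nonnegative polynomial of degree at most five has degree at most four. Fullness persists under small perturbations of the points, because the normalized nonnegative polynomials form a compact set.

**Lemma A.6.** *For each $d\ge2$, there is a polynomial $P$ of degree five on $\mathbb R^d$ that has a full set of $6\cdot2^{d-2}$ nondegenerate local minima.*

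*Proof.* *Step 1: the plane.* In polar coordinates $(r,\phi)$, take

$$
P=-30r^2+\tfrac{13}4r^4+\big(\tfrac83-\tfrac35r^2\big)r^3\cos3\phi .
$$

Its derivative along the first axis is $t(t+2)(t-3)(10-3t)$. Its second derivative along that axis is $160$ at $t=-2$ and $15$ at $t=3$.

The factor $\frac83-\frac35r^2$ is positive at $r=2$ and negative at $r=3$. Hence $\partial_\phi^2P>0$ at $(r,\phi)=(2,\pi)$ and $(3,0)$. The angular derivative and the mixed derivative vanish there by reflection symmetry. These two points and their rotations by $\pm2\pi/3$ form a set $Y$ of six nondegenerate local minima.

Suppose that a nonzero nonnegative polynomial of degree at most four vanishes on $Y$. Averaging over the dihedral symmetry group gives another such polynomial, of the form

$$
c_0+c_2r^2+c_3r^3\cos3\phi+c_4r^4 .
$$

Its restriction to the first axis has double zeros at $-2$ and $3$, so it equals $c_4(t+2)^2(t-3)^2$. The linear coefficient of this expression is $12c_4$, but the restriction has no linear term. All the coefficients therefore vanish, a contradiction.

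*Step 2: adding a dimension.* Suppose that $(P,Y)$ is given in $\mathbb R^d$, with $s(z):=z_1^2+z_2^2>1$ on $Y$. Consider the quintic

$$
P(z)+\eta\int_0^tv(v-1)(v-s(z))\,dv .
$$

Divide its critical point equation in $t$ by $\eta$, and apply the implicit function theorem at $\eta=0$. For small $\eta>0$, this gives critical points near $(y,0)$ and $(y,s(y))$, for each $y\in Y$. Their Hessians have a positive definite $z$-block, mixed entries $O(\eta)$, and a positive $t$-entry of order $\eta$. They are therefore nondegenerate local minima, and $s>1$ still holds on them.

It suffices to show that the limiting set is full. Let $F\ge0$ have degree at most four and vanish on it. Fullness of $Y$ gives $F(z,0)\equiv0$. Hence $F=t^2F_1$, where $F_1\ge0$ has degree at most two.

If $F_1\ne0$, its zeros lie in a hyperplane. Some nonzero affine function $a$ then vanishes at every $(y,s(y))$. But $a(z,s(z))^2$ is a nonzero nonnegative polynomial of degree at most four that vanishes on $Y$, a contradiction. ∎

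**Proof of Theorem 3.1.** Translate $\theta_0$ to the origin. Take $P$ and $Y=\{y_1,\dots,y_m\}$ from Lemma A.6. We build a teacher for which $V$ is close to a rescaled copy of $P$.

*Step 1: teachers with prescribed moments.* Let $\mu(z)=(z^\alpha/\alpha!)_{1\le|\alpha|\le5}$. The point $\zeta_0=\sum_iw_i\mu(y_i)$ lies in the interior of the convex hull of $\mu(\mathbb R^d)$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial vanishing on $Y$.

Choose a simplex in this convex hull with $\zeta_0$ in its interior, and represent each vertex by a finitely supported probability measure. Barycentric coordinates give an affine family of probability measures $\pi_\zeta$ on a fixed finite set, with $\int\mu\,d\pi_\zeta=\zeta$ for $\zeta$ near $\zeta_0$.

*Step 2: prescribing $V$.* Choose small disjoint closed balls $U_i$ centered at $y_i$, on which $\nabla^2P\succ0$. Let $\mathbf z=(z_i)\in\prod_iU_i$, let $\beta=(\beta_\alpha)$ lie in a small fixed ball around zero, and let $\varepsilon>0$ be small. Put

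$$
\zeta_\alpha=\sum_iw_i\mu_\alpha(z_i)-\varepsilon^{5-|\alpha|}\beta_\alpha .
$$

Let $\rho=\sum_iw_i\delta_{\varepsilon z_i}$, and let $\rho_*$ be the dilation of $\pi_\zeta$ by $\varepsilon$. Taylor's theorem gives, uniformly in $\mathbf z$ and $\beta$,

$$
\varepsilon^{-5}\int\sigma\,d(\rho-\rho_*)=\sum_\alpha\beta_\alpha\partial^\alpha\sigma(0)+O(\varepsilon). \tag{13}
$$

Let $\Gamma$ be the Gram matrix of the vectors $\partial^\alpha\sigma(0)$, which is invertible by assumption. The derivatives of $\varepsilon^{-5}V$ at zero, of orders one to five, form an affine function of $\beta$. By (13), this function is $(\Gamma+O(\varepsilon))\beta+O(\varepsilon)$.

Set it equal to the corresponding derivatives of $\kappa\varepsilon^5P(\theta/\varepsilon)$, which are $O(\kappa)$ because $\deg P=5$. For a small fixed $\kappa>0$ and all small $\varepsilon$, the solution $\beta=O(\kappa+\varepsilon)$ lies in the allowed ball. It depends continuously on $\mathbf z$.

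By (13), the sixth derivatives of $\varepsilon^{-5}V$ are uniformly bounded near zero. Hence

$$
\varepsilon^{-10}\big(V(\varepsilon z)-V(0)\big)=\kappa\big(P(z)-P(0)\big)+O(\varepsilon)
$$

in $C^2$ on bounded sets of $z$, uniformly in $\mathbf z$.

*Step 3: placing the neurons at the minima.* For small $\varepsilon$, the function $z\mapsto V(\varepsilon z)$ has a positive definite Hessian on each $U_i$. Its unique minimizer on $U_i$ is interior and depends continuously on $\mathbf z$. These minimizers define a continuous map from $\prod_iU_i$ to itself, which has a fixed point by Brouwer's theorem.

At that fixed point, $\theta_i=\varepsilon z_i$ satisfies $\nabla V(\theta_i)=0$ and $\nabla^2V(\theta_i)\succ0$. In particular $V\ne0$, so $\mathcal L[\rho]>0$. All the atoms lie within $O(\varepsilon)$ of the origin.

Finally, for any probability measure $\rho'$ supported near the $\theta_i$,

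$$
\mathcal L[\rho']-\mathcal L[\rho]=\int V\,d(\rho'-\rho)+\tfrac12\Big\|\int\sigma\,d(\rho'-\rho)\Big\|^2 .
$$

If $W_\infty(\rho,\rho')$ is positive and small, some coupling moves the mass of each $\theta_i$ only within a neighborhood on which $\theta_i$ is the strict minimizer of $V$. The first term is then positive, which proves strict local minimality. ∎
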